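# The price of stability in sparse identification with collinear regressors

Claude

*Autonomous unpublished manuscript*

***Abstract*— Regularized methods for collinear regressors aim at estimates that are sparse, stable and accurate at the same time. This paper determines how many regressors such an estimate needs, up to logarithmic factors and in the worst case over regressor matrices. Let the true parameter have at most $s$ nonzero entries among $p\ge 2s$. For every regressor matrix and every $k\ge5s^2$, we construct an estimator that is continuous in the outputs and uses at most $k$ regressors. Its gain from noise to prediction error is at most $C(ep/s)^{16s^2/k}$. It requires $s$ and a noise bound, and it is not computationally efficient. Conversely, for $2\le s\le k$ and $p\ge(7k)^{10}$, there is a regressor matrix on which every continuous estimator using at most $k$ regressors has gain at least $\frac1{10}p^{cs^2/(k\log k)}$. The factor $\log k$ disappears when $p\ge s^{30k}$. Thus, for large $p\ge s^{21}$, stability with bounded gain costs $s^2\log p$ regressors up to a factor $O(\log(s\log p))$, whereas $s$ regressors suffice without stability. Up to one more logarithmic factor, the same threshold governs the reproducibility of variable selection under Gaussian noise, at accuracy $C(s\log p)^2$ times the noise level. This last result covers discontinuous and randomized estimators.**

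***Index Terms*— Stochastic system, sparse identification, collinearity, stability, reproducibility, fundamental limits.**

## I. Introduction

A sparse model is most useful when it survives a small change in the data. Collinearity makes this difficult, because many small sets of regressors then explain the observations almost equally well. Best subset selection predicts at the minimax rate without conditions on the regressors [13], but it jumps between these sets [6]. Continuity in the data is therefore a standard requirement on a sparse estimator [7]. The elastic net [5] gains stability by retaining correlated regressors together.

For stochastic systems with feedback, Zhao, Yin and Bai [2] proved finite-step support recovery by weighted $L_1$ regularization, and the excitation requirement was weakened in [3]. Guo, Wang, Zhao and Zhang [1] added a quadratic penalty to handle collinearity. For a singular information matrix, they described the parameters that regularization selects and interpreted stability as continuity of a selection. Their experiments show estimates that are both sparse and insensitive to perturbations. They also noted that the selected parameter need not be a sparsest one. This leaves a basic question: *how sparse can a stable and accurate estimate be when collinearity is unrestricted?*

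Earlier negative results establish a conflict between these goals. Xu, Caramanis and Mannor [8] showed that algorithms which discard duplicated features cannot be uniformly stable, and a related obstruction for feature rankings appears in [9]. Kainen, Kůrková and Vogt [10] ruled out continuous best and near-best approximation by networks of a fixed size. These results do not say how many additional regressors would restore stability. Positive results such as [11], [12] assume incoherence or uniqueness of the sparse representation. The lower bound of [14] for estimators with sparse output concerns running time and rests on a complexity assumption.

This paper quantifies the conflict. The main contributions are:

- For every regressor matrix, $O(s^2\log(ep/s))$ regressors suffice for a continuous estimator with bounded noise gain, given $s$ and a noise bound. The guarantee extends to feedback systems with martingale difference noise.
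- This number is nearly necessary in the worst case, already when $p$ is a fixed power of $s$. With substantially fewer regressors, the gain grows exponentially in $s^2\log p/(k\log k)$. The bound holds for all continuous estimators, regardless of computational cost. For $s\ge2$, $k\ge5s^2$ and $p\ge s^{30k}$, the optimal worst-case gain is $p^{\Theta(s^2/k)}$ up to constant factors.
- Giving up continuity does not avoid the price. On some regressor matrices and parameters, the supports returned by any accurate estimator in repeated Gaussian experiments must range over nearly $s^2\log p$ regressors, for large $p\ge s^{21}$.

Several tools come from other fields. The Borsuk–Ulam theorem is a classical source of lower bounds for continuous approximation [15], and random projections yield stable encoders [16]. Rounding to a short list, and topological bounds on list size, appear in replicable learning [17], [18]. Our main random matrix is taken at the density where hypergraphs acquire short even covers [19], [20]. The main new ingredient is that such a matrix has exponentially many sparse null vectors while all its moderately small submatrices have very small nullity.

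Section II states the problem and the algorithm. Sections III and IV prove the upper and lower bounds. Section V treats reproducibility, and Section VI concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, and $\|\beta\|_0$ is the size of $\operatorname{supp}\beta$. Write $[p]=\{1,\dots,p\}$, $\Sigma_s=\{\beta\in\mathbb R^p:\|\beta\|_0\le s\}$ and $x_+=\max\{x,0\}$. The matrix $X_T$ consists of the columns of $X$ indexed by $T$, and $P_T$ is the orthogonal projection onto its range. Logarithms are natural unless a base is shown. The letters $c,C,p_0$ denote positive absolute constants whose values may change.

## II. Problem formulation and algorithm design

### A. Problem formulation

Consider the system

$$y_{i+1}=\theta^\top\varphi_i+w_{i+1},\qquad \theta\in\Sigma_s,\quad p\ge2s. \tag{1}$$

Stacking $n$ observations gives $Y=X\theta+W$, where $X\in\mathbb R^{n\times p}$ has rows $\varphi_i^\top$. No rank or conditioning assumption is imposed on $X$. Since $\theta$ may be unidentifiable, accuracy is measured by the prediction error $\|X(\hat\beta-\theta)\|$. An estimator may depend arbitrarily on $X$, on $s$ and on the noise level. Stability refers to its dependence on $Y$.

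*Definition 1 (Noise gain):* Fix $\sigma>0$. Let $\Gamma(X,s,k)$ be the infimum of all $\Gamma$ for which some continuous map $\hat\beta:\mathbb R^n\to\Sigma_k$ satisfies

$$\|X(\hat\beta(X\theta+W)-\theta)\|\le\Gamma\sigma\qquad\text{for all }\theta\in\Sigma_s,\ \|W\|\le\sigma. \tag{2}$$

Let $\Gamma^*(p,s,k)$ be the supremum of $\Gamma(X,s,k)$ over all matrices with $p$ columns.

By rescaling, these quantities do not depend on $\sigma$. A second notion of stability compares repeated experiments and involves no continuity.

*Definition 2 (Reproducible selection):* Let $X$ be fixed and $W\sim N(0,\sigma_0^2I_n)$. A measurable, possibly randomized, estimator is *$(k,\Gamma)$-reproducible* if every $\theta\in\Sigma_s$ has a deterministic shortlist $T(\theta)\subseteq[p]$ with $|T(\theta)|\le k$ and

$$\mathrm P_\theta\big\{\operatorname{supp}\hat\beta\subseteq T(\theta),\ \|X(\hat\beta-\theta)\|\le\Gamma\sigma_0\big\}\ge\tfrac12. \tag{3}$$

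The shortlist need not be known to the estimator, and it need not contain $\operatorname{supp}\theta$.

### B. Research motivation

Any two of the three goals are easy to meet. Minimum-norm least squares is continuous and satisfies (2) with $\Gamma=1$. Best subset selection is $s$-sparse and satisfies (2) with $\Gamma=2$. The zero estimator is sparse and continuous.

A dimension count suggests the cost of meeting all three. About $p^s$ sparse models can form a net of a body of dimension about $s\log p$. A continuous fit that stays close to every point of this body cannot have an image of much smaller dimension. If each dimension cost one regressor, the answer would be $s\log p$. We show that collinearity can make each dimension cost order $s$ regressors.

### C. Stable sparse identification algorithm

Given $k\ge5s^2$, set

$$\ell=\lfloor k/s\rfloor-1,\qquad \kappa=5000\,(ep/s)^{16s^2/k}. \tag{4}$$

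Then $\ell\ge4s$ and $\ell\ge k/(2s)$. The following lemma is a standard random projection estimate, and its proof is in the Appendix.

*Lemma 1:* For every $X$ there is $\Pi\in\mathbb R^{\ell\times n}$ such that

$$\kappa^{-1}\|X\beta\|\le\|\Pi X\beta\|\le\|X\beta\|\qquad\text{for all }\beta\in\Sigma_{2s}. \tag{5}$$

For $z\in\mathbb R^\ell$ and $v\in\mathbb Z^\ell$, let $\chi_v(z)$ be the length of the interval

$$\{\tau\in[0,1):\lfloor z(j)+\tau\rfloor=v(j)\text{ for all }j\in[\ell]\}.$$

These are the hat functions of the Freudenthal–Kuhn triangulation. They sum to one. At most $\ell+1$ of them are nonzero at any $z$, since each coordinate jumps at most once as $\tau$ increases. The definition also gives

$$\chi_v(z)>0\ \Rightarrow\ \|z-v\|_\infty<1,\qquad |\chi_v(z)-\chi_v(z')|\le2\|z-z'\|_\infty. \tag{6}$$

---

**Algorithm 1** Stable sparse identification

**Step 0 (Initialization).** Choose a noise bound $\sigma>0$, a mesh $\eta>0$ and a matrix $\Pi$ satisfying (5). For each $v\in\mathbb Z^\ell$, fix

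$$\theta_v\in\arg\min_{\beta\in\Sigma_s}\|\eta v-\Pi X\beta\|.$$

**Step 1 (Average and compress).** For $|S|=s$, let $r_S=\|Y-P_SY\|^2$ and $a_S=(\min_{|S'|=s}r_{S'}+\sigma^2-r_S)_+$. Compute

$$z=\frac{\sum_Sa_S\,\Pi P_SY}{\sum_Sa_S}.$$

**Step 2 (Interpolate sparse models).** Let $\mu_v=\big(\chi_v(z/\eta)-\frac1{2(\ell+1)}\big)_+$ and return

$$\hat\beta=\frac{\sum_v\mu_v\theta_v}{\sum_v\mu_v}.$$

---

*Remark 1:* Only the at most $\ell+1$ vectors $\theta_v$ with $\mu_v>0$ have to be computed. The algorithm still searches over subsets. Its purpose is to establish what is attainable.

## III. Stable identification under arbitrary collinearity

### A. Finite-sample guarantees

Only the part of the noise seen by small sets of regressors matters. Define

$$|W|_s=\max_{|T|\le2s}\|P_TW\|\le\|W\|.$$

*Theorem 1 (Upper bound):* Let $k\ge5s^2$. For every $X$, the estimate of Algorithm 1 is locally Lipschitz in $Y$ and has at most $k$ nonzero entries. If $Y=X\theta+W$ with $\theta\in\Sigma_s$ and $|W|_s\le\sigma$, then the following hold.

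(i) With $\eta=\sigma/\sqrt\ell$, we have $\|X(\hat\beta-\theta)\|\le8\kappa\sigma$. In particular, $\Gamma^*(p,s,k)\le8\kappa$.

(ii) With $\eta=12(\ell+1)\sigma$, we have $\|X(\hat\beta-\theta)\|\le54\kappa\ell^{3/2}\sigma$. Moreover, $\operatorname{supp}\hat\beta$ lies in a set of at most $k$ indices that does not depend on $W$.

*Proof:* The denominators in Steps 1 and 2 are at least $\sigma^2$ and $1/2$, respectively. The sums are locally finite and their terms are locally Lipschitz, so $\hat\beta$ is locally Lipschitz. Also $\|\hat\beta\|_0\le s(\ell+1)\le k$.

Suppose $a_S>0$ and put $h=P_SY-X\theta$. Since $\min_{S'}r_{S'}\le\|W\|^2$, we have $\|W-h\|^2\le\|W\|^2+\sigma^2$. The vector $h$ is a combination of at most $2s$ columns, so $|W^\top h|\le\sigma\|h\|$. Hence $\|h\|^2\le2\sigma\|h\|+\sigma^2$, which gives $\|h\|\le3\sigma$. Writing $z_0=\Pi X\theta$, we obtain from (5) and convexity that

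$$\|z-z_0\|\le3\sigma. \tag{7}$$

If $\mu_v>0$, then $\|\eta v-z_0\|\le\eta\sqrt\ell+3\sigma$ by (6). The definition of $\theta_v$ and (5) now give

$$\|X(\theta_v-\theta)\|\le\kappa\|\Pi X\theta_v-z_0\|\le2\kappa(\eta\sqrt\ell+3\sigma). \tag{8}$$

Averaging (8) proves both error bounds.

For the mesh in (ii), (6) and (7) yield $|\chi_v(z/\eta)-\chi_v(z_0/\eta)|\le1/(2(\ell+1))$. Thus $\mu_v>0$ implies $\chi_v(z_0/\eta)>0$. At most $\ell+1$ vertices have the latter property, and they do not depend on $W$. The union of the supports of their vectors $\theta_v$ is the required set. ∎

*Remark 2:* For fixed $X$ and $W\sim N(0,\sigma_0^2I_n)$, Gaussian concentration and a union bound give

$$|W|_s\le\sigma_0\Big(\sqrt{2s}+\sqrt{4s\log(ep/s)+2\log(1/\alpha)}\Big) \tag{9}$$

with probability at least $1-\alpha$. With $k=\lceil5s^2\log(ep/s)\rceil$, Theorem 1(i) therefore attains the order $\sigma_0^2s\log(ep/s)$ of squared prediction error achieved by best subset selection.

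### B. Systems with feedback

We use the following assumptions from [1].

(A1) $\{w_i,\mathcal F_i\}$ is a martingale difference sequence, and $\sup_iE[|w_{i+1}|^{2+\delta}\mid\mathcal F_i]<\infty$ a.s. for some $\delta>0$.

(A2) Each $\varphi_i$ is $\mathcal F_i$-measurable.

Let $X_n$ be the regressor matrix at time $n$, and let $\lambda_{\max}(n)$ be the largest eigenvalue of $X_n^\top X_n$.

*Corollary 1:* Assume (A1), (A2) and $k\ge5s^2$. Run Algorithm 1 with $\sigma=\sigma_n$ and $\eta=\sigma_n/\sqrt\ell$, where $\sigma_n^2/\log(e+\lambda_{\max}(n))\to\infty$ a.s. Then, almost surely,

$$\|X_n(\hat\beta_n-\theta)\|\le8\kappa\sigma_n\qquad\text{for all large }n.$$

If in addition $\|\theta\|_0=s$ and $\sigma_n^{-2}\min_{|T|=2s}\lambda_{\min}(X_{n,T}^\top X_{n,T})\to\infty$ a.s., then $\hat\beta_n\to\theta$ and $\operatorname{supp}\hat\beta_n=\operatorname{supp}\theta$ eventually, a.s.

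*Proof:* Fix $T$, and set $G_n=X_{n,T}^\top X_{n,T}$ and $M_n=X_{n,T}^\top W$. The Lai–Wei estimate [4, Lemma 1], applied after prefixing the unit vectors as noiseless observations, states that

$$M_n^\top(I+G_n)^{-1}M_n=O\big(\log(e+\lambda_{\max}(n))\big)\quad\text{a.s.}$$

On each sample path, the range of $G_n$ is eventually constant. From then on its smallest positive eigenvalue, if there is one, is nondecreasing. The same estimate therefore holds for $M_n^\top G_n^\dagger M_n=\|P_TW\|^2$. Hence $|W|_s\le\sigma_n$ eventually, and Theorem 1 applies.

Under the additional conditions, (8) shows that all $\theta_v$ with $\mu_v>0$ approach $\theta$ uniformly. Being $s$-sparse, they eventually have the same support as $\theta$. ∎

## IV. The price of stability

### A. Lower bound

*Theorem 2 (Lower bound):* Let $2\le s\le k$ and $p\ge(7k)^{10}$. There is a matrix $X$ with $p$ columns and at most $6k$ rows with the following property. For every $\sigma>0$ and every estimator whose fit $Y\mapsto X\hat\beta(Y)$ is continuous, there are $\theta\in\Sigma_s$ and $\|W\|\le\sigma$ such that, at $Y=X\theta+W$,

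$$\|\hat\beta\|_0>k\qquad\text{or}\qquad\|X(\hat\beta-\theta)\|\ge\frac{\sigma}{10}\,p^{\,cs^2/(k\log k)}. \tag{10}$$

If $p\ge s^{30k}$, then $X$ can be chosen so that (10) holds with exponent $cs^2/k$.

Theorems 1 and 2 together locate the threshold.

*Corollary 2:*

(i) If $k\ge5s^2\log(ep/s)$, then $\Gamma^*(p,s,k)\le C$.

(ii) Let $s\ge2$, $p\ge\max\{s^{21},p_0\}$ and $\Gamma\ge1$. If $\Gamma^*(p,s,k)\le\Gamma$, then

$$k\ge\frac{c\,s^2\log p}{\log(s\log p)\,\log(2\Gamma)}. \tag{11}$$

(iii) If $s\ge2$, $k\ge5s^2$ and $p\ge s^{30k}$, then $\frac1{10}p^{cs^2/k}\le\Gamma^*(p,s,k)\le Cp^{Cs^2/k}$.

*Remark 3:* Theorem 2 covers the LASSO, the elastic net and the two-stage estimator of [1], with any tuning determined by the regressors and the noise level. It shows that no other penalty producing a continuous fit can remove the obstruction.

### B. Collinear relations that encode messages

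We need many short linear relations among the regressors, arranged so that each independent relation requires many columns.

*Definition 3:* Let $t,b,K$ be positive integers and $1\le u\le t\le K$. A *$(t,b,K,u)$-encoder* is a pair of real matrices $(B,E)$ with the same number of columns, where $E$ has $tb$ rows, such that:

(E1) for every $x\in\{0,1\}^{tb}$, some $\theta$ with $\|\theta\|_0\le2t$ satisfies $B\theta=0$ and $E\theta=x$;

(E2) $\dim\ker B_T\le|T|/u$ whenever $|T|\le K$.

In coding terms, (E2) is a linear lower bound on the generalized Hamming weights [21] of $\ker B$, up to support size $K$.

*Lemma 2:* For $b\ge4$ and $t\le K$, there is a $(t,b,K,u)$-encoder with $u=\max\{1,2^{-29}t\}$ and at most $6t^2b(16K^2)^b$ columns.

*Lemma 3:* If $t\le K$, $K$ divides $b$ and $2^b\ge4t^{2K}$, there is a $(t,b,K,u)$-encoder with $u=\max\{1,t/5\}$ and at most $2^{5b}$ columns.

Both constructions use the same layout. Write a message as $x=(x_1,\dots,x_t)$ with $x_i\in\{0,1\}^b$. The columns are arranged in pools of size $N$.

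- There is a *positive pool* $(i,z)$ for each $i\in[t]$ and $z\in\{0,1\}^b$. Its columns in $E$ equal $z$ in block $i$ and zero elsewhere.
- There are $t$ *negative pools*, whose columns in $E$ are zero.

The number of columns is $P\le2t2^bN$. We say that $B$ *serves* $x$ if one can pick a column of $B$ from each pool $(i,x_i)$ and from each negative pool so that these $2t$ columns sum to zero. The indicator of the chosen columns then verifies (E1) for $x$.

*Lemma 4:* Suppose that a random matrix $B$ with this layout serves each message with probability at least $\delta+\epsilon$, where $\delta>0$, and violates (E2) with probability at most $\epsilon$. Then there is an encoder with at most $\lceil tb/\delta\rceil P$ columns.

*Proof:* By averaging, some realization satisfies (E2) and serves at least a fraction $\delta$ of the messages. Form the block diagonal matrix with $L=\lceil tb/\delta\rceil$ copies of it. Nullities add over blocks, so (E2) is preserved.

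For each copy, draw an independent uniform message $x'$ and relabel the pool $(i,z)$ as $(i,z\oplus x_i')$, where $\oplus$ is addition modulo two. Define $E$ from the new labels. A given message is served by no copy with probability at most $(1-\delta)^L\le e^{-tb}<2^{-tb}$. Hence some relabeling serves all messages. ∎

We now prove Lemma 2. Lemma 3 is proved in the Appendix.

*Proof of Lemma 2.* Set

$$q=tK^4,\qquad N=(8K^2)^b=(64q/t)^{b/2},$$

so that $P\le2t(16K^2)^b$. Give each column $b$ labels, all independent and uniform on $[q]$. The rows of $B$ are indexed by $(a,l)\in[b]\times[q]$. A column has a nonzero entry in row $(a,l)$ exactly when its $a$th label is $l$. That entry is $+1$ in positive pools and $-1$ in negative pools.

*Step 1: each message is served with probability at least $1/2$.* Fix $x$. A *configuration* consists of one column from each of the $2t$ relevant pools, together with permutations $\pi_1,\dots,\pi_b$ of $[t]$. It is *realized* if, for all $a$ and $i$, its $i$th positive column and its $\pi_a(i)$th negative column have the same $a$th label. This has probability $q^{-tb}$ and implies that $x$ is served. Let $Z$ count the realized configurations.

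For two configurations and a fixed $a$, the two matchings form a multigraph on the chosen columns. It has $2t$ edges and maximum degree at most two. Let $\zeta_a$ be its number of cycles, counting a double edge as a cycle. The required equalities of $a$th labels have probability $q^{-2t+\zeta_a}$. Therefore

$$\frac{E[Z^2]}{(E[Z])^2}=E'\prod_{a=1}^bq^{\zeta_a}, \tag{12}$$

where $E'$ averages over two independent uniform configurations.

Condition on the chosen columns. Let $I^+,I^-\subseteq[t]$ index the positive and negative pools in which the two choices coincide, and let $j=|I^+|+|I^-|$. The $\zeta_a$ are now independent, and they vanish if $j=0$.

Suppose $j\ge1$, and write $\pi,\pi'$ for the two permutations belonging to $a$. Put

$$I=\{i\in I^+:\pi(i)\in I^-\},\qquad r=|I|.$$

A cycle of the multigraph uses only shared columns. Thus $\zeta_a$ is the number of cycles of $\pi^{-1}\pi'$ contained in $I$. Given $\pi$, expose this uniform permutation on $I$ one point at a time. At each step exactly one of the available values closes a cycle. Hence

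$$E'[q^{\zeta_a}\mid\pi]=\prod_{i=0}^{r-1}\Big(1+\frac{q-1}{t-i}\Big)\le\Big(\frac{2eq}{t}\Big)^r\le\sum_{m}\binom rm\Big(\frac{2eq}{t}\Big)^m,$$

where we used $q\ge t$ and $t(t-1)\cdots(t-r+1)\ge(t/e)^r$. Averaging over $\pi$ gives

$$E'\binom rm=\binom{|I^+|}m\binom{|I^-|}m\Big/\binom tm\le\binom{|I^+|}m\binom{|I^-|}m\Big(\frac mt\Big)^m.$$

Only $m\le j/2$ contributes. The products of the two binomial coefficients sum to at most $2^j$, and $eqj/t^2\ge1$. It follows that

$$E'q^{\zeta_a}\le2^j(eqj/t^2)^{j/2}=(4eqj/t^2)^{j/2}.$$

The two choices coincide in $j$ specified pools with probability $N^{-j}$. Using $\binom{2t}j\le(2et/j)^j$, we obtain from (12) that

$$\frac{E[Z^2]}{(E[Z])^2}\le1+\sum_{j=1}^{2t}\Big[\frac{2et}{j}\Big(\frac{ej}{16t}\Big)^{b/2}\Big]^j.$$

Since $b\ge4$ and $j\le2t$, each bracket is at most $e^3/64<1/2$. The ratio is therefore at most two, and $\mathrm P\{Z>0\}\ge1/2$ by the Cauchy–Schwarz inequality.

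*Step 2: every small closed set has a large component.* Property (E2) is automatic when $u=1$, so assume $u=2^{-29}t>1$. Call a nonempty set $T$ of columns *closed* if no row of $B_T$ has exactly one nonzero entry. Join two columns of $T$ if they carry the only two nonzero entries of some row of $B_T$. Call $T$ *bad* if it is closed, $|T|\le K$, and every component of this graph has fewer than $u$ columns. We show that a bad set exists with probability at most $1/7$.

Fix $j\le K$ and put $v=\min\{u,j\}$. The components of a bad set of size $j$ can be packed greedily into at most $2j/v$ groups, each of size at most $2v$. The number of sets of size $j$ equipped with such a grouping is at most

$$\binom Pj(2j/v)^j\le(2eP/v)^j.$$

Fix a grouped set and an index $a$. For the set to be bad with this grouping, equality of $a$th labels must partition it into classes of size at least two, with every class of size two inside one group.

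List the classes in the order of their first elements. There are at most $2^j$ possible sequences of sizes, and the first element of each class is determined by the earlier classes. A class of size two has at most $2v$ choices and probability $1/q$ of equal labels. A class of size $m\ge3$ has at most $K^{m-1}$ choices and probability $q^{-(m-1)}$. Since $K\le q^{1/4}$,

$$(K/q)^{m-1}\le q^{-3(m-1)/4}\le q^{-m/2}\le(2v/q)^{m/2}.$$

The probability for this $a$ is thus at most $2^j(2v/q)^{j/2}=(8v/q)^{j/2}$.

Different indices $a$ are independent. A bad set of size $j$ therefore exists with probability at most

$$\Big[\frac{2eP}{v}\Big(\frac{8v}{q}\Big)^{b/2}\Big]^j\le\Big[\frac{4et}{v}\Big(\frac{2^{11}v}{t}\Big)^{b/2}\Big]^j\le\Big[\frac{2^{26}v}{t}\Big]^j\le8^{-j}.$$

Summing over $j$ gives the bound $1/7$.

*Step 3: the absence of bad sets implies (E2).* We use induction on $|T|\le K$. There is nothing to prove if $\ker B_T=\{0\}$. Otherwise let $T'$ be the union of the supports of the vectors in this kernel. Then $T'$ is closed, so its graph has a component $D$ with $|D|\ge u$.

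The entries of any kernel vector have equal absolute values on $D$. A single linear condition thus makes them all vanish. Consequently,

$$\dim\ker B_T=\dim\ker B_{T'}\le1+\dim\ker B_{T'\setminus D}\le1+\frac{|T|-u}{u}=\frac{|T|}{u}.$$

Lemma 4, with $\delta=1/3$ and $\epsilon=1/7$, completes the proof. ∎

### C. Proofs of the lower bound and the threshold

We use the Borsuk–Ulam theorem [22]: a continuous map from the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^d$ takes equal values at some pair of antipodal points.

*Proof of Theorem 2.*

*Step 1: parameters.* Set $t=\lfloor s/2\rfloor\ge s/3$ and $K=2k$. For the first assertion, apply Lemma 2 with

$$b=\Big\lfloor\frac{2\log p}{5\log(7k)}\Big\rfloor\ge4.$$

Since $t\le k/2$, the encoder has at most $\frac32k^2b(64k^2)^b\le(128k^{5/2})^b\le(7k)^{5b/2}\le p$ columns. Also $b\ge c\log p/\log k$.

For the second assertion, let $b$ be the largest multiple of $K$ not exceeding $\frac15\log_2p$. Then $b\ge4k\log_2s$ and $b\ge c\log p$. Hence $2^b\ge(2t)^{2K}\ge4t^{2K}$, and Lemma 3 gives an encoder with at most $p$ columns.

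In both cases $u\ge2^{-29}t$. It therefore suffices to prove (10) with error bound $\gamma\sigma$, where

$$\gamma=\tfrac1{10}\,2^{tbu/(4k)}.$$

If $\gamma\le1$, any nonzero $X$ works. Indeed, $Y=0$ is compatible with two opposite 1-sparse parameters satisfying $\|X\theta\|=\sigma$. So assume $\gamma>1$, and set

$$d=\lfloor2k/u\rfloor,\qquad h=\lfloor tb/(2d)\rfloor,\qquad H=2^h.$$

Then $1\le d\le2k$ and

$$H>5\gamma>2\gamma+3. \tag{13}$$

*Step 2: the regressors.* Multiply $B$ on the left by a generic matrix with $2k$ rows. This preserves (E1) and all kernels $\ker B_T$ with $|T|\le2k$. We may thus assume that $B$ has $2k$ rows.

Read the first $2dh$ bits of a message as the binary expansions of $2d$ integers. This is a linear operation, and composing it with $E$ gives a matrix $G$ with $2d$ rows. By (E1), every point of $\{0,\dots,H-1\}^{2d}$ equals $G\theta$ for some $s$-sparse $\theta$ with $B\theta=0$.

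By (E2), each subspace $G_T(\ker B_T)$ with $|T|\le2k$ has dimension at most $d$. A generic $R\in\mathbb R^{d\times2d}$ is injective on all of them. Hence, on the space of vectors $\beta$ supported in $T$ with $RG\beta=0$, the equation $B\beta=0$ implies $G\beta=0$. There are finitely many sets $T$, so some $M>0$ satisfies

$$\|G\beta\|\le M\|B\beta\|\qquad\text{whenever }\|\beta\|_0\le2k\text{ and }RG\beta=0. \tag{14}$$

Define

$$X=\begin{bmatrix}G\\MB\end{bmatrix}.$$

This matrix has at most $6k$ rows. Duplicate columns until there are $p$ of them. Inequality (14) remains valid, because merging duplicates does not enlarge a support.

*Step 3: two outputs that cannot both be fitted.* By rescaling, take $\sigma=\sqrt{d/2}$. Every $y\in[0,H-1]^{2d}$ is within distance $\sigma$ of an integer point of this cube. Hence $(y,0)=X\theta+W$ for some $\theta\in\Sigma_s$ and $\|W\|\le\sigma$.

Suppose that the estimator is $k$-sparse and has error less than $\gamma\sigma$ on all such data. Then

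$$\|X\hat\beta(y,0)-(y,0)\|\le(\gamma+1)\sigma\qquad\text{for all }y\in[0,H-1]^{2d}. \tag{15}$$

Let $U\subseteq\mathbb R^{2d}$ consist of the value vectors, at $1,\dots,2d$, of polynomials of degree at most $d$. Then $\dim U=d+1$, and every nonzero vector of $U$ has at least $d$ nonzero entries. By compactness, there is $\Lambda>0$ such that $\Lambda\xi$ has at least $d$ entries of absolute value at least one for every unit vector $\xi\in U$. For such $\xi$, define

$$y(\xi)=\frac{H-1}{2}\big(\mathbf 1+\operatorname{clip}(\Lambda\xi)\big),$$

where $\operatorname{clip}$ truncates each entry to $[-1,1]$. This is a continuous map into the cube, and $\|y(\xi)-y(-\xi)\|\ge(H-1)\sqrt d$.

The map $\xi\mapsto RG\hat\beta(y(\xi),0)\in\mathbb R^d$ is continuous, since $G\hat\beta$ is part of the fit. By the Borsuk–Ulam theorem, it takes equal values at some $\xi$ and $-\xi$. Put

$$\beta=\hat\beta(y(\xi),0)-\hat\beta(y(-\xi),0),\qquad\Delta=y(\xi)-y(-\xi).$$

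Then $\|\beta\|_0\le2k$ and $RG\beta=0$. By (14),

$$\|X\beta-(\Delta,0)\|^2\ge\|G\beta-\Delta\|^2+\|G\beta\|^2\ge\tfrac12\|\Delta\|^2\ge(H-1)^2\sigma^2.$$

By (15), the left side is at most $4(\gamma+1)^2\sigma^2$. Thus $H\le2\gamma+3$, contradicting (13). ∎

*Proof of Corollary 2.* Parts (i) and (iii) follow directly from Theorems 1 and 2. For (ii), finite gain on $X=I_p$ forces $k\ge s$. If $k>s^2\log p$, then (11) holds. Otherwise

$$(7k)^{10}\le7^{10}p^{20/21}(\log p)^{10}\le p$$

for $p\ge p_0$. Theorem 2 then gives $cs^2\log p\le k\log k\,\log(10\Gamma)$. Since $\log k\le2\log(s\log p)$, this implies (11). ∎

*Remark 4:* Exact collinearity is not essential. Appending the rows $\epsilon I_p$ makes $X^\top X$ nonsingular. For small $\epsilon$ this changes the noise bound in Step 3 by an arbitrarily small amount, and (13) still gives a contradiction.

*Remark 5:* Longer records do not remove the obstruction. Repeating all rows and outputs $r$ times multiplies both norms in (2) by $\sqrt r$, so the lower bound persists while all positive eigenvalues of $X^\top X$ grow linearly. At a fixed noise level, the difficult parameters then depend on $r$. This is why convergence theorems for a fixed parameter, such as those of [1], do not detect the obstruction.

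## V. Reproducible variable selection

A discontinuity could in principle lie where noisy data rarely fall. The next theorem shows that the price persists for stability across repeated experiments.

*Theorem 3 (Reproducibility):* Consider fixed regressors and Gaussian noise as in Definition 2.

(i) Every $X$ admits a $(k,\Gamma)$-reproducible estimator with $k=\lceil5s^2\log(ep/s)\rceil$ and $\Gamma=C(s\log p)^2$. The probability in (3) can be raised to $1-1/p$.

(ii) If $X$ admits a $(k,\Gamma)$-reproducible estimator, then $\Gamma(X,s,9k)\le2\Gamma+3$.

(iii) Let $s\ge2$, $p\ge\max\{s^{21},p_0\}$ and $\Gamma\ge1$. If every $X$ with $p$ columns admits a $(k,\Gamma)$-reproducible estimator, then $k$ satisfies (11).

Thus, at the accuracy in (i) and for $s,p$ as in (iii), the smallest shortlist size that works for all regressor matrices lies between $cs^2\log p/\log^2(s\log p)$ and $Cs^2\log p$.

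*Proof:* For (i), use Theorem 1(ii) with $\sigma$ equal to the right side of (9) and $\alpha=1/p$. Here $\kappa\le C$, $\ell\le Cs\log p$ and $\sigma\le C\sigma_0\sqrt{s\log p}$. Part (iii) follows from (ii) and Corollary 2(ii).

For (ii), rescale so that $\sigma_0=1$. Let $\psi:[0,\infty)\to[0,1]$ be Lipschitz, equal to one on $[0,\Gamma+\frac12]$ and zero on $[\Gamma+1,\infty)$. For $y\in\mathbb R^n$, let $E_y$ denote expectation when the given estimator receives $N(y,I_n)$ data. Define

$$\Phi_y(T)=E_y\big[\mathbf 1\{\operatorname{supp}\hat\beta\subseteq T\}\,\psi(\|X\hat\beta-y\|)\big],\qquad J_y(T)=\Phi_y(T)-\frac{|T|}{8k},$$

and let $J_y^*=\max_TJ_y(T)\ge0$. The total variation distance between $N(y,I_n)$ and $N(y',I_n)$ is at most $\|y-y'\|/2$. Hence all these functions are continuous in $y$.

For each fixed $S$, the function $T\mapsto\mathbf 1\{S\subseteq T\}$ is supermodular. So is $J_y$, and therefore

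$$J_y(T\cup T')\ge J_y(T)+J_y(T')-J_y(T\cap T')\ge J_y(T)+J_y(T')-J_y^*. \tag{16}$$

Put $\epsilon=2^{-p-3}$ and $a_T(y)=(J_y(T)-J_y^*+\epsilon)_+$. Let $\beta_T(y)$ be the minimum-norm least-squares solution supported on $T$, which is linear in $y$. Define the continuous estimator

$$\tilde\beta(y)=\frac{\sum_Ta_T(y)\beta_T(y)}{\sum_Ta_T(y)}.$$

Let $V$ be the union of the sets $T$ with $a_T(y)>0$. Repeated use of (16) gives $J_y(V)\ge J_y^*-2^p\epsilon\ge-1/8$. Since $\Phi_y(V)\le1$, we have $|V|\le9k$. Thus $\tilde\beta$ takes values in $\Sigma_{9k}$.

Finally, suppose $\|y-X\theta\|\le1/2$ with $\theta\in\Sigma_s$. The event in (3) has probability at least $1/4$ under $N(y,I_n)$, and $\psi=1$ on this event. Hence $J_y^*\ge J_y(T(\theta))\ge1/8$.

Every $T$ with $a_T(y)>0$ therefore has $\Phi_y(T)>0$. Some vector supported on $T$ then fits $y$ within $\Gamma+1$, and so does $\beta_T(y)$. Averaging gives $\|X(\tilde\beta(y)-\theta)\|\le\Gamma+\frac32$. This is (2) with $\sigma=1/2$ and gain $2\Gamma+3$. ∎

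## VI. Conclusion

Under unrestricted collinearity, a stable and accurate estimate of an $s$-sparse system needs about $s^2\log p$ regressors in the worst case, once $p$ is large and exceeds a fixed power of $s$. This holds up to logarithmic factors both for continuity in the outputs with bounded gain and for reproducibility at the accuracy of Theorem 3. Retaining extra regressors, as the group effect in [1], [5] does, is therefore a cost that no stable and accurate method can avoid on all regressor matrices.

The constants have not been optimized, and the lower bound says nothing about a particular well-conditioned system. Three questions remain open here: whether the factor $\log k$ in (10) is needed for polynomial $p$, which structured regressors admit efficient stable estimators of comparable sparsity, and what is attainable when the regressors are perturbed as well.

## References

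[1] J. Guo, Y. Wang, Y. Zhao, and J.-F. Zhang, "Regularized sparse parameter identification for stochastic systems with collinearity," preprint.

[2] W. Zhao, G. Yin, and E.-W. Bai, "Sparse system identification for stochastic systems with general observation sequences," *Automatica*, vol. 121, Art. no. 109162, 2020.

[3] Z. Wang and X. Zhu, "An efficient sparse identification algorithm for stochastic systems with general observation sequences," arXiv:2404.00199, 2024.

[4] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Stat.*, vol. 10, pp. 154–166, 1982.

[5] H. Zou and T. Hastie, "Regularization and variable selection via the elastic net," *J. Roy. Statist. Soc. Ser. B*, vol. 67, pp. 301–320, 2005.

[6] L. Breiman, "Heuristics of instability and stabilization in model selection," *Ann. Stat.*, vol. 24, pp. 2350–2383, 1996.

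[7] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *J. Amer. Statist. Assoc.*, vol. 96, pp. 1348–1360, 2001.

[8] H. Xu, C. Caramanis, and S. Mannor, "Sparse algorithms are not stable: A no-free-lunch theorem," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 34, pp. 187–193, 2012.

[9] D. Caraker, B. Arnold, and D. Rhoads, "The attribution impossibility: No feature ranking is faithful, stable, and complete under collinearity," arXiv:2605.21492, 2026.

[10] P. C. Kainen, V. Kůrková, and A. Vogt, "Approximation by neural networks is not continuous," *Neurocomputing*, vol. 29, pp. 47–56, 1999.

[11] D. L. Donoho, M. Elad, and V. N. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Trans. Inf. Theory*, vol. 52, pp. 6–18, 2006.

[12] M. Babaie-Zadeh and C. Jutten, "On the stable recovery of the sparsest overcomplete representations in presence of noise," arXiv:1006.0304, 2010.

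[13] G. Raskutti, M. J. Wainwright, and B. Yu, "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls," *IEEE Trans. Inf. Theory*, vol. 57, pp. 6976–6994, 2011.

[14] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," in *Proc. COLT*, 2014.

[15] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, pp. 469–478, 1989.

[16] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Optimal stable nonlinear approximation," *Found. Comput. Math.*, vol. 22, pp. 607–648, 2022.

[17] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran, "List and certificate complexities in replicable learning," in *Proc. NeurIPS*, 2023.

[18] Z. Chase, S. Moran, and A. Yehudayoff, "Stability and replicability in learning," in *Proc. FOCS*, 2023.

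[19] U. Feige, J. H. Kim, and E. Ofek, "Witnesses for non-satisfiability of dense random 3CNF formulas," in *Proc. FOCS*, 2006.

[20] V. Guruswami, P. K. Kothari, and P. Manohar, "Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random," in *Proc. STOC*, 2022.

[21] V. K. Wei, "Generalized Hamming weights for linear codes," *IEEE Trans. Inf. Theory*, vol. 37, pp. 1412–1418, 1991.

[22] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Berlin: Springer, 2003.

[23] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. Amsterdam: North-Holland, 2001, pp. 317–366.

## Appendix

*Proof of Lemma 1.* Put $\nu=(ep/s)^{2s/\ell}\ge1$. There are at most $\nu^\ell$ subspaces $\operatorname{range}X_T$ with $|T|=2s$, and each has dimension at most $\ell/2$. Let $\Pi_0\in\mathbb R^{\ell\times n}$ have independent standard Gaussian entries.

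The norm of an $\ell\times r$ standard Gaussian matrix exceeds $\sqrt\ell+\sqrt r+x$ with probability at most $e^{-x^2/2}$ [23]. Taking $x=3\nu\sqrt\ell$, we see that $\Pi_0$ has norm at most $5\nu\sqrt\ell$ on all these subspaces, except with probability at most $(\nu e^{-9\nu^2/2})^\ell<1/2$.

Set $\epsilon=1/(1000\nu^3)$. The unit sphere of each subspace has an $\epsilon/(5\nu)$-net with at most $(15\nu/\epsilon)^{\ell/2}$ points. For a fixed unit vector $\xi$, the chi-square Chernoff bound gives

$$\mathrm P\{\|\Pi_0\xi\|\le2\epsilon\sqrt\ell\}\le(2\sqrt e\,\epsilon)^\ell\le(4\epsilon)^\ell.$$

The probability that this happens at some net point is at most $(4\sqrt{15\nu^3\epsilon})^\ell<1/2$.

Some $\Pi_0$ therefore avoids both failures. It satisfies $\epsilon\sqrt\ell\le\|\Pi_0\xi\|\le5\nu\sqrt\ell$ for every unit vector of every subspace. Take $\Pi=\Pi_0/(5\nu\sqrt\ell)$. Since $5\nu/\epsilon=5000\nu^4\le\kappa$, (5) follows. ∎

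*Proof of Lemma 3.* Use the layout of Section IV-B with $N=2^b$, and set $q=2^{tb/K}$. Let $B$ have $2K$ rows and independent entries. They are uniform on $[q]$ in positive pools and on $-[q]$ in negative pools. Note that $N^{2t}=q^{2K}$ and $2P\le4t4^b\le8^b$.

Fix a message, and let $Z$ count the choices of $2t$ columns that serve it. In each row, the positive sum and the absolute value of the negative sum are independent and identically distributed on at most $tq$ values. They coincide with probability at least $1/(tq)$. Thus $E[Z]\ge t^{-2K}$.

Given the columns of one choice, any different choice contains an independent column. It therefore sums to zero with conditional probability at most $q^{-2K}$. Hence $E[Z^2]\le2E[Z]$, and

$$\mathrm P\{Z>0\}\ge\tfrac12t^{-2K}\ge2\cdot2^{-b}.$$

If (E2) fails, then some set of $j\le K$ columns contains more than $5j/t$ columns that all lie in the span of the remaining ones. That span has dimension at most $K$, so it contains at most $q^K$ of the $q^{2K}$ possible values of a column. Conditionally on the remaining columns, each of these columns lies in the span with probability at most $q^{-K}=2^{-tb}$, independently. A union bound shows that (E2) fails with probability at most

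$$\sum_{j\ge1}(2P)^j2^{-5bj}\le\sum_{j\ge1}4^{-bj}\le2^{-b}.$$

Lemma 4, with $\delta=\epsilon=2^{-b}$, gives an encoder with at most $tb2^b\cdot2t4^b\le2^{5b}$ columns. ∎
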